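# Kernel Eigenvalues Predict When a Mode Is Learned, Unless They Decay Too Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral theory of kernel regression predicts that an eigenfunction with eigenvalue $\lambda$ has learnability $\lambda/(\lambda+C)$. We ask how much of this prediction is forced by the eigenvalues: if two kernels on symmetric domains have the same spectrum, how differently can they learn their $i$-th mode? For every spectrum, mode and training set size, we determine the best and the worst possible learnability up to universal constants. For power laws $\lambda_j\asymp j^{-\alpha}$, the answer has a transition at $\alpha=2$. When $\alpha<2$, every such kernel learns mode $i$ at $\Theta(i)$ examples, as predicted. When $\alpha=2$, some kernel learns it from $\Theta(i/\sqrt{\log i})$ examples, and when $\alpha>2$, from $\Theta(i^{\alpha/(2\alpha-2)})$; none does better. Over all spectra, the extremes are given exactly by the birthday and coupon collector problems, and the fraction of the learnability budget that the prediction can misplace is asymptotically $1/e$. We use no ridge and assume nothing about the eigenfunctions beyond symmetry.

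## 1 Introduction

A spectral theory of generalization promises to tell us, from a list of eigenvalues, which functions a model will learn and when. Anonymous (n.d.), in work developed further by Simon et al. (2023), gives such a theory for ridgeless kernel regression. An exact conservation law says that $n$ examples provide $n$ units of "learnability." An approximation, which replaces the eigenfunctions by random vectors, then divides these units among the eigenmodes. The result agrees well with experiments on the circle, the hypercube and the sphere.

The approximation discards everything about the eigenfunctions. In this paper we measure what is lost. We keep only the property that those three experiments share, a transitive symmetry, and find the extreme learning curves compatible with a given spectrum. We prove three things.

- **Exact limits over all spectra** (Theorem 1). A mode predicted to be learned at $k$ examples is learned between order $\sqrt k$ and order $k\log k$ examples. At most $(n+3)/e$ of the $n$ predicted units fail to reach their modes. The underlying inequalities are sharp at every sample size.
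- **The best and worst curves for each spectrum** (Theorem 2). Both are explicit functions of the tail sums of the eigenvalues. The best case rests on a new lower bound for random kernel matrices (Lemma 2).
- **A transition at exponent two** (Corollary 2). A power-law spectrum fixes the learning time of every mode up to a constant factor if and only if $\alpha<2$. This range contains the ReLU neural tangent kernel (NTK) on every sphere $\mathbb S^d$ with $d\ge2$.

### 1.1 Related work

Spectral predictions of learning curves go back to Sollich (1999) and Bordelon et al. (2020). They have been proved under concentration assumptions on the features (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024) and in high-dimensional limits (Xiao et al., 2022). They can fail in low dimension (Tomasini et al., 2022). These works study when the prediction is accurate. We optimize over all invariant kernels with a given spectrum, which to our knowledge has not been done.

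The closest results without concentration assumptions come from kernel quadrature, and they bound how *late* a mode can be learned. The theorem of Bach (2017) already implies the order $k\log k$ in Corollary 1, and Krieg & Sonnleitner (2024) show that integration in Sobolev spaces needs no logarithm. Theorem 2(b) determines, for each spectrum, how much of the logarithm is real. We know of no earlier bound in this generality on how *early* a given mode can be learned. The conservation law limits only an average over modes.

Theorem 1 combines two known ideas. Belhadji et al. (2020) computed the equivalent of learnability for volume-sampled data. Dereziński et al. (2019) and Barthelmé et al. (2023) obtain projection determinantal processes by thinning i.i.d. points. Lemma 2 is related to restricted invertibility (Bourgain & Tzafriri, 1987), and our determinant potentials are inspired by the barrier method of Spielman & Srivastava (2012). Restricted invertibility finds a well-conditioned subset of vectors. We need that subset to contain nearly every vector and to stay well conditioned modulo the span of the rest. Our fast-learning example uses the classical device of differencing nearby observations in a partially linear model (Yatchew, 1997).

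## 2 Theory

### 2.1 A review of kernel regression and learnability

Let a compact group act continuously and transitively on a compact metric space $\mathcal X$, with invariant probability measure $\mu$. An *invariant kernel* is a continuous positive semidefinite kernel, real or complex, with $K(gx,gy)=K(x,y)$. Write
$$K(x,y)=\sum_{j=1}^M\lambda_j\phi_j(x)\overline{\phi_j(y)},\qquad r_k=\sum_{j>k}\lambda_j,$$
with orthonormal $\phi_j$. The *spectrum* $\lambda_1\ge\lambda_2\ge\dots>0$ is summable and has length $M\le\infty$. We set $\lambda_j=0$ for $j>M$. By invariance, $K(x,x)=r_0$ for all $x$.

The training set $\mathcal D$ consists of $n$ i.i.d. points from $\mu$, and $K_{\mathcal D}$ is its kernel matrix. Kernel regression returns $\hat f(x)=K(x,\mathcal D)K_{\mathcal D}^{+}f(\mathcal D)$. The *learnability* and the *learning time* of mode $i$ are
$$L_i^{(\mathcal D)}=\langle\phi_i,\hat\phi_i\rangle,\qquad L_i(n)=\mathbb E\,L_i^{(\mathcal D)},\qquad \tau_i=\min\{n:L_i(n)\ge\tfrac12\}.$$
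The mean squared error on $\phi_i$ is at least $(1-L_i(n))^2$, so it exceeds $1/4$ until time $\tau_i$.

Define features $\psi(x)=(\sqrt{\lambda_j}\,\overline{\phi_j(x)})_j\in\ell^2$. A function $f=\psi^*a$ has norm $\|f\|_K=\|a\|$. Regression replaces $a$ by $P_{\mathcal D}a$, where $P_{\mathcal D}$ is the orthogonal projection onto the span of the training features. With $\mathbf e_i$ the $i$-th basis vector,
$$L_i^{(\mathcal D)}=\|P_{\mathcal D}\mathbf e_i\|^2=\lambda_i\|\hat\phi_i\|_K^2.\tag{1}$$
Thus $L_i^{(\mathcal D)}$ lies in $[0,1]$ and increases with $\mathcal D$. The conservation law reads $\sum_iL_i^{(\mathcal D)}=\operatorname{rank}K_{\mathcal D}$. We also write $\psi_{\mathcal D}(x)=(I-P_{\mathcal D})\psi(x)$ and $\sigma_{\mathcal D}(x)=\|\psi_{\mathcal D}(x)\|$.

Without symmetry, the spectrum says nothing. If the $\phi_j$ are normalized indicators of disjoint sets of masses $p_j$, then $L_i(n)=1-(1-p_i)^n$ whatever the eigenvalues are.

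### 2.2 The spectral prediction

The prediction of Anonymous (n.d.) for $k$ examples is
$$\ell_i(k)=\frac{\lambda_i}{\lambda_i+C_k},\qquad\text{where}\quad\sum_j\frac{\lambda_j}{\lambda_j+C_k}=k,$$
with $C_0=\infty$ and $C_k=0$ for $k\ge M$. The predicted learning time is $\tau_i^\star=\sum_j\lambda_j/(\lambda_j+\lambda_i)$.

A close variant is better suited to exact statements. Let $s_k$ be the $k$-th elementary symmetric polynomial, and let $\lambda^{-i}$ be the spectrum with entry $i$ deleted. Put
$$\tilde\ell_i(k)=1-\frac{s_k(\lambda^{-i})}{s_k(\lambda)}.$$
A *volume sample* of size $k$ is a random $V\in\mathcal X^k$ with density proportional to $\det K_V$. Let $N_{n,k}$ be the number of distinct values seen in $n$ uniform draws from a set of size $k$.

**Lemma 1.** *Let $K$ be invariant, $1\le k\le M$, and $V$ a volume sample of size $k$.*

*(a) $\mathbb E\,L_i^{(V)}=\tilde\ell_i(k)$.*

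*(b) $\mathbb E\int\sigma_V^2\,d\mu\le(k+1)r_k$.*

*(c) $\ell_i(k-1)\le\tilde\ell_i(k)\le\ell_i(k+1)$.*

*(d) $V$ can be realized as a subsequence of an infinite i.i.d. sequence so that the number of its points among the first $n$ draws is independent of $V$ and distributed as $N_{n,k}$.*

Properties (a) and (b) are known (Belhadji et al., 2020; Deshpande et al., 2006). By (a) and (c), the spectral prediction is correct to within one example for volume-sampled data. Property (d) measures how far i.i.d. data are from that ideal. All four are proved in Appendix A.

### 2.3 Exact results

**Theorem 1** (Coupons and birthdays). *For every invariant kernel, every mode $i$, and all $n\ge1$ and $1\le k\le M$:*

*(a) $L_i(n)\ge\Pr[N_{n,k}=k]\;\tilde\ell_i(k)$.*

*(b) $1-L_i(n)\ge\Pr[N_{n,k}=n]\;(1-\tilde\ell_i(k))$.*

*(c) $\sum_j(\tilde\ell_j(k)-L_j(n))_+\le k(1-1/k)^n$.*

*For each $n$ and $k$, the constants in all three inequalities are best possible.*

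The factor in (a) is the probability that a coupon collector has finished. The factor in (b) is the probability that no birthday has repeated.

**Corollary 1.** *For every invariant kernel, with universal implied constants,*
$$\sqrt{\tau_i^\star}\ \lesssim\ \tau_i\ \lesssim\ \tau_i^\star\log(2+\tau_i^\star).$$
*For $n<M$ we also have $\sum_j(\ell_j(n)-L_j(n))_+\le(n+3)/e$. Both orders and the constant $1/e$ are sharp.*

For large $n$, then, at least 63% of the budget goes where the formula sends it, even though a single mode can be learned quadratically early. The inequalities are proved in Appendix A, and the extremal kernels appear in Section 3.

### 2.4 The best and worst learning curves of a spectrum

We now fix the spectrum. With the convention $\lambda_i/0=\infty$, define
$$u_i(n)=n^2\sum_{k\ge n}\frac{\min(1,\lambda_i/r_k)}{k(k+1)},\qquad v_i(t)=\sup_{k\ge1}\ \min\Big(k,\frac{r_k}{k\lambda_i}\Big)e^{-t/k},$$
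where $k$ runs over integers. The following is our main result.

**Theorem 2** (What a spectrum determines). *There is a universal constant $c_0$ with the following property. Fix any spectrum and any mode $i$, and let $K$ range over all invariant kernels, on all domains, with this spectrum. For every $n\ge2$,*
$$\text{(a)}\qquad\frac{u_i(n)}{u_i(n)+261}\ \le\ \sup_KL_i(n)\ \le\ 512\,u_i(n),$$
$$\text{(b)}\qquad\frac{v_i(4n)}{v_i(4n)+8}\ \le\ \sup_K\big(1-L_i(n)\big)\ \le\ c_0\,v_i(n/480).$$
*The upper bounds also hold for $n=1$. Each lower bound is achieved, for all $n$ at once, by one real kernel on the infinite hypercube.*

To read these formulas, suppose that the top $k$ modes divide the domain into $k$ cells. For $k\ge n$, about $n^2/k$ pairs of examples share a cell. Subtracting the members of a pair cancels the top $k$ modes and leaves noise of variance about $r_k$. The sum $u_i$ adds up the information in these *collisions*. For $k\le n$, about a fraction $e^{-n/k}$ of the cells are empty, and $v_i$ records the scale at which these *holes* do most harm. Theorem 2 says that no invariant kernel gains more than collisions allow or loses more than holes allow.

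A general kernel has no cells. The upper bounds come from two lemmas that replace them.

**Lemma 2** (Kernel matrices dominate a diagonal). *For every invariant kernel there are random numbers $b_1,\dots,b_n\ge0$ such that $K_{\mathcal D}\succeq\operatorname{diag}(b_1,\dots,b_n)$ and*
$$\Pr[b_a<r_k/16]\le16n/k\qquad\text{for all }a\text{ and all }k\ge1.$$

The matrix $K_{\mathcal D}$ may well be singular. The lemma says that its nearly null vectors are concentrated on a few exceptional examples. This keeps them from aligning with an eigenfunction spread over the whole training set.

**Lemma 3** (Good sets). *For every invariant kernel and $k\ge1$, one can assign to an i.i.d. sample $B$ of size $30k$ a set $G_B\subseteq\mathcal X$ such that $\Pr[x\notin G_B]\le1/e$ for every $x$, and*
$$\int_{G_B}|f|^2\,d\mu\le55\,\frac{r_k}{k}\,\|f\|_K^2\qquad\text{whenever }f\text{ vanishes on }B.$$

In both lemmas we choose the good set by maximizing a determinant, and then study how the maximum changes when one example is added. Appendices B and C contain the proofs.

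### 2.5 A transition at exponent two

**Corollary 2.** *Fix a spectrum with $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$, so that $\tau_i^\star\asymp i$. Over invariant kernels with this spectrum,*
$$\max_K\tau_i\asymp i,\qquad\min_K\tau_i\asymp\begin{cases}i,&\alpha<2,\\ i/\sqrt{\log 2i},&\alpha=2,\\ i^{\alpha/(2\alpha-2)},&\alpha>2.\end{cases}$$
*If $\alpha<2$, every such kernel satisfies $L_i(n)\lesssim\ell_i(n)$ and $1-L_i(n)\lesssim1-\ell_i(n)$ for all $i$ and $n$. The constants depend only on $\alpha$ and the constants in the power law.*

Collisions at scale $k$ contribute about $n^2\lambda_i/(kr_k)$ to $u_i$, and $kr_k\asymp k^{2-\alpha}$. Below exponent two, typical neighboring examples dominate the sum. Above it, the few closest pairs dominate. The calculation is in Appendix D.

## 3 Examples

**Discretized circle.** On $\mathbb Z_k$, take $K(x,x')=k\,\mathbf 1[x=x']-1+\varepsilon$. The constant mode has eigenvalue $\varepsilon$, the other modes have eigenvalue $1$, and $\tilde\ell_j(k)=1$ for all $j$. If every point is seen, the constant is learned exactly. If a point is missed, a mean-zero function of bounded norm interpolates the constant, so its learnability is $O(\varepsilon)$ by (1). Letting $\varepsilon\to0$ shows that Theorem 1(a) is sharp.

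Taking $\varepsilon=1$ gives equality in Theorem 1(c). With $k=n+1$, it also gives $\sum_j(\ell_j(n)-L_j(n))_+\ge(n+1)/e-1$.

On $\mathbb Z_k\times\{z\in\mathbb C:|z|=1\}$, take $K=k\,\mathbf 1[x=x']+\varepsilon z\bar z'$. The mode $z$ has $1-\tilde\ell(k)=1/(1+k\varepsilon)$. If two examples share their first coordinate, the difference of their features almost surely isolates this mode, and it is learned exactly. Otherwise $K_{\mathcal D}\succeq kI$, and its learnability is at most $\varepsilon n/k$. Hence Theorem 1(b) is sharp.

In these two examples $\tau^\star\asymp k$. For small $\varepsilon$, the true learning times have orders $k\log k$ and $\sqrt k$ respectively.

**Hypercube.** List the parity functions on $\{\pm1\}^{\mathbb N}$ as $\chi_0=1,\chi_1,\dots$, so that the first $2^s$ of them involve only the first $s$ bits. Let $\lambda'_1\ge\lambda'_2\ge\cdots$ be the entries of $\lambda^{-i}$, padded with zeros. The extremal kernels in Theorem 2 are
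$$K_{\rm early}=\lambda_i\,yy'+\sum_{j\ge1}\lambda'_j\chi_{j-1}(x)\chi_{j-1}(x'),\qquad K_{\rm late}=\lambda_i+\sum_{j\ge1}\lambda'_j\chi_j(x)\chi_j(x'),$$
where $y$ is one extra bit. In the first kernel, mode $i$ is a variable that no other mode uses. In the second, it is the constant.

**Hypersphere.** The ReLU NTK on $\mathbb S^d$ has nonzero eigenvalues of order $m^{-(d+1)}$ at degree $m$ (Bietti & Bach, 2021). Counting multiplicities gives $\alpha=1+1/d$. For each $d\ge2$, Corollary 2 therefore confirms every predicted learning time up to a constant factor, from the spectrum and symmetry alone. The spectrum on the circle lies exactly at the transition.

## 4 Conclusion

We have found how fast and how slowly an invariant kernel with a given spectrum can learn a given mode. Up to constants, the only ways to depart from the spectral learning time are to profit from collisions and to suffer from holes. For power laws with $\alpha<2$, neither changes it by more than a constant factor.

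Our results concern learnability. They give lower bounds on mean squared error but do not control the variance of the predictor. The extremal kernels depend on $i$, and we do not claim that they arise from a standard architecture.

## References

Anonymous. Neural tangent kernel eigenvalues accurately predict generalization. Conference submission, n.d.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

S. Barthelmé, N. Tremblay, and P.-O. Amblard. A faster sampler for discrete determinantal point processes. *AISTATS*, 2023.

A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

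B. Bordelon, A. Canatar, and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.

C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

M. Dereziński, K. Clarkson, M. Mahoney, and M. Warmuth. Minimax experimental design. *COLT*, 2019.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.

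T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.

J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework. *TMLR*, 2023.

P. Sollich. Learning curves for Gaussian processes. *NeurIPS*, 1999.

D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.

U. Tomasini, A. Sclocchi, and M. Wyart. Failure and success of the spectral bias prediction for Laplace kernel ridge regression. *ICML*, 2022.

L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS*, 2022.

A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 1997.

## A Proofs of the exact results

### A.1 Proof of Lemma 1

**Property (a).** Cauchy–Binet and orthonormality give $\int\det K_Y\,d\mu^k(Y)=k!\,s_k(\lambda)$. By the matrix determinant lemma, deleting feature $i$ multiplies $\det K_Y$ by $1-L_i^{(Y)}$. Integrating gives $\mathbb E[1-L_i^{(V)}]=s_k(\lambda^{-i})/s_k(\lambda)$.

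**Property (b).** Since $\det K_{Y\cup x}=\sigma_Y^2(x)\det K_Y$, the expectation equals $(k+1)s_{k+1}(\lambda)/s_k(\lambda)$. Every set of $k+1$ indices contains one larger than $k$, so $s_{k+1}\le r_ks_k$.

**Property (c).** The case $k=M$ is immediate. Otherwise $\tilde\ell_i(k)=\lambda_i/(\lambda_i+t)$, where $t=s_k(\lambda^{-i})/s_{k-1}(\lambda^{-i})>0$.

Suppose first that $M$ is finite. Consider a sum of independent Bernoulli variables with means $\lambda_j/(\lambda_j+t)$, $j\ne i$. Its mass at $m$ is proportional to $s_m(\lambda^{-i})t^{-m}$. This sequence is log-concave and takes equal values at $k-1$ and $k$, so both are modes. Every mode of a sum of independent Bernoulli variables lies within $1$ of its mean (Darroch, 1964). The mean therefore lies in $[k-1,k]$, and
$$k-1\le\sum_j\frac{\lambda_j}{\lambda_j+t}\le k+1.$$
This inequality passes to $M=\infty$ by truncation. It gives $C_{k+1}\le t\le C_{k-1}$.

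**Property (d).** Let $p_j$ be the density of the first $j$ points of $V$, with $p_0=1$. Invariance gives $p_1\equiv1$. We claim that for $S\in\mathcal X^j$, $j<k$,
$$(k-j)\,p_{j+1}(S,x)\le k\,p_j(S).\tag{2}$$

On a finite ground set, a random $k$-subset $U$ with probabilities proportional to the principal minors of a positive semidefinite matrix is negatively associated (Borcea et al., 2009). In particular,
$$\Pr[S\cup x\subseteq U]\le\Pr[S\subseteq U]\,\Pr[x\in U].$$
Apply this to the kernel matrix of $S$, $x$ and $T$ further i.i.d. points, all treated as distinct elements. By the law of large numbers for bounded U-statistics,
$$T^j\Pr[S\subseteq U]\to\frac{k!}{(k-j)!}\,p_j(S)\qquad(T\to\infty),$$
and likewise for $S\cup x$ and for $x$. This proves (2).

Now scan the i.i.d. sequence. Having accepted $S\in\mathcal X^j$ with $j<k$, accept the next point $x$ with probability $(k-j)p_{j+1}(S,x)/(kp_j(S))$. The total acceptance probability is $1-j/k$, whatever $S$ is. Given acceptance, $x$ has density $p_{j+1}(S,x)/p_j(S)$. Hence the accepted points form a volume sample independent of the acceptance times. Their number evolves as the same Markov chain as $N_{n,k}$. ∎

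### A.2 Proof of Theorem 1

Use the coupling of Lemma 1(d). Let $\mathcal D$ be the first $n$ draws, $V'$ the points accepted among them, and $N=|V'|$.

If $N=k$, then $V\subseteq\mathcal D$. If $N=n$, then $\mathcal D\subseteq V$. Parts (a) and (b) follow from monotonicity, the independence of $N$ and $V$, and Lemma 1(a).

For (c), $V'$ is contained in both $V$ and $\mathcal D$, so
$$(\tilde\ell_j(k)-L_j(n))_+\le\mathbb E\big[L_j^{(V)}-L_j^{(V')}\big].$$
The features of $V$ are linearly independent. By the conservation law, the right side sums over $j$ to $k-\mathbb EN=k(1-1/k)^n$. Sharpness was shown in Section 3. ∎

### A.3 Proof of Corollary 1

The sum $\sum_j\lambda_j/(\lambda_j+t)$ is at most $2\tau_i^\star$ at $t=\lambda_i/2$ and at least $\tau_i^\star/2$ at $t=2\lambda_i$. Hence $\ell_i(k)\ge2/3$ for $k\ge2\tau_i^\star$, and $\ell_i(k)\le1/3$ for $k\le\tau_i^\star/2$. Note also that $\tau_i^\star\ge1/2$.

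Take $k=\min(M,\lceil2\tau_i^\star\rceil+1)$, so that $\tilde\ell_i(k)\ge2/3$. For $n\ge k\log4k$ we have $\Pr[N_{n,k}=k]\ge3/4$, and so $L_i(n)\ge1/2$.

If $\tau_i^\star\ge4$, take $k=\lfloor\tau_i^\star/2\rfloor-1$, so that $\tilde\ell_i(k)\le1/3$. For $n^2<k/2$ we have $\Pr[N_{n,k}=n]>3/4$, and so $L_i(n)<1/2$. If $\tau_i^\star<4$, use $\tau_i\ge1$.

Finally, $\ell_j(n)\le\tilde\ell_j(n+1)$. Theorem 1(c) bounds the deficit by $(n+1)(1+1/n)^{-n}\le(n+3)/e$. ∎

## B The best case

### B.1 Invertibility modulo an exceptional set

**Lemma 4.** *Let $z_1,\dots,z_n$ be i.i.d. unit vectors in $\ell^2$ with $\mathbb E\,zz^*\preceq\varepsilon I$. There is a random set $A\subseteq[n]$ such that $\Pr[a\notin A]\le8n\varepsilon$ for each $a$, and*
$$\Big\|\sum_{b=1}^nw_bz_b\Big\|^2\ge\frac14\sum_{a\in A}|w_a|^2\qquad\text{for all }w\in\mathbb C^n.\tag{3}$$

*Proof.* Let $J\subseteq[n]$ and $a\in J$. Suppose $z_a$ is outside the span of the other $z_b$, $b\in J$. Then there is a unique dual vector $y_a^J\in\operatorname{span}(z_b:b\in J)$ with $(y_a^J)^*z_b=\delta_{ab}$ for $b\in J$.

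Call $A\subseteq J$ *admissible for $J$* if all its elements have dual vectors and the Gram matrix $Q_A^J$ of these vectors satisfies $Q_A^J\prec4I$. Its *score* is $\det(4I-Q_A^J)$. The empty set has score $1$.

Let $A$ be an admissible set of maximal score for $[n]$. For $a\in A$ we have $w_a=(y_a^{[n]})^*\sum_bw_bz_b$, so admissibility gives (3). By symmetry, it remains to show that with probability at least $1-8n\varepsilon$, *every* maximizer for $[n]$ contains the index $n$.

Condition on $z_1,\dots,z_{n-1}$. Let $B$ be a maximizer for $J=[n-1]$, with score $s$, dual vectors $y_a$ and Gram matrix $Q$. Put $H=(4I-Q)^{-1}$. By Cramer's rule, $H_{aa}$ is the score of $B\setminus a$ divided by $s$, so $H_{aa}\le1$. Therefore
$$\operatorname{Tr}HQ=4\operatorname{Tr}H-|B|\le3n.$$

Let $P$ project onto $\operatorname{span}(z_1,\dots,z_{n-1})$. Set $t=\|Pz_n\|^2$ and $c=(y_a^*z_n)_{a\in B}$. Then $\mathbb Et\le n\varepsilon$ and $\mathbb E\,cc^*\preceq\varepsilon Q$, so $\mathbb E\,c^*Hc\le3n\varepsilon$. By Markov's inequality, with probability at least $1-8n\varepsilon$,
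$$c^*Hc+\tfrac34t<\tfrac12.\tag{4}$$

Assume (4), so that $t<1$. The dual vectors of $B\cup n$ for $[n]$ are $y=(z_n-Pz_n)/(1-t)$ and $y_a-\bar c_ay$, $a\in B$. Thus
$$4I-Q^{[n]}_{B\cup n}=\begin{pmatrix}4I-Q&0\\0&4\end{pmatrix}-\frac1{1-t}\begin{pmatrix}-c\\1\end{pmatrix}\begin{pmatrix}-c\\1\end{pmatrix}^{*}.$$
Its determinant is
$$4s\Big(1-\frac{c^*Hc+1/4}{1-t}\Big),$$
which exceeds $s$ by (4). A rank-one perturbation of a positive definite matrix is positive definite if its determinant is positive. Hence $B\cup n$ is admissible for $[n]$, with score greater than $s$.

Now let $A'\subseteq[n-1]$ be admissible for $[n]$. Since $y_a^{[n-1]}=Py_a^{[n]}$, we have $Q_{A'}^{[n-1]}\preceq Q_{A'}^{[n]}$. So $A'$ is admissible for $[n-1]$ with at least as large a score, and its score for $[n]$ is at most $s$. It is therefore not a maximizer. ∎

### B.2 Proof of Lemma 2

The function $R(t)=\sum_j\min(\lambda_j,t)$ increases continuously and strictly from $0$ to $r_0$ on $[0,\lambda_1]$. For $s\ge0$, define $t_s$ in this interval by $R(t_s)=2^{-s}r_0$.

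Write $K=\sum_{s\ge1}K^s$, where $K^s$ has the same eigenfunctions as $K$ and eigenvalues $\min(\lambda_j,t_{s-1})-\min(\lambda_j,t_s)$. Each $K^s$ is invariant, because its integral operator is a function of that of $K$. Its diagonal is therefore the constant $2^{-s}r_0$, and its eigenvalues are at most $t_{s-1}$.

Lemma 4 applies to the normalized features of $K^s$ with $\varepsilon_s=2t_{s-1}/R(t_{s-1})$. It gives sets $A_s$, and summing over $s$ yields
$$K_{\mathcal D}\succeq\operatorname{diag}(b),\qquad b_a=\sum_{s\ge1}\frac{R(t_{s-1})}8\,\mathbf 1[a\in A_s].$$

Fix $k$ with $r_k>0$, the other case being trivial. Choose $s$ with $r_k/2<R(t_{s-1})\le r_k$. Since $R(\lambda_{k+1})\ge r_k$, we have $t_{s-1}\le\lambda_{k+1}$. Hence $R(t_{s-1})\ge kt_{s-1}$ and $\varepsilon_s\le2/k$. With probability at least $1-16n/k$ we have $a\in A_s$, and then $b_a>r_k/16$. ∎

### B.3 Proof of Theorem 2(a)

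Put $h_k=\min(1,\lambda_i/r_k)$, which is nondecreasing in $k$. Let $\xi$ be an integer random variable with $\Pr[\xi\ge k]=n/k$ for $k\ge n$. Then $u_i(n)=n\,\mathbb Eh_\xi$.

**Upper bound.** Take $b$ from Lemma 2, and let $\phi$ be any unit eigenfunction with eigenvalue $\lambda_i$. If all $b_a>0$, its learnability on $\mathcal D$ is $\lambda_i\phi(\mathcal D)^*K_{\mathcal D}^{-1}\phi(\mathcal D)$. In every case its learnability is at most
$$\sum_a\min\big(1,\lambda_i|\phi(x_a)|^2/b_a\big),$$
where a term with $b_a=0$ is read as $1$.

Apply this to $\phi=\phi_i\circ g$, with $g$ an independent Haar-distributed group element. By invariance, the expected learnability is still $L_i(n)$. Also $\mathbb E_g|\phi_i(gx)|^2=1$ for every $x$. Jensen's inequality gives
$$L_i(n)\le\sum_a\mathbb E\min(1,\lambda_i/b_a).$$

Let $\kappa_a$ be the least $k\ge n$ with $b_a\ge r_k/16$. Then $\min(1,\lambda_i/b_a)\le16h_{\kappa_a}$. For $k>n$, Lemma 2 gives
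$$\Pr[\kappa_a\ge k]\le\frac{16n}{k-1}\le32\Pr[\xi\ge k].$$
Since $h$ is nonnegative and nondecreasing, $\mathbb Eh_{\kappa_a}\le32\,\mathbb Eh_\xi$. Hence $L_i(n)\le512\,u_i(n)$.

**Lower bound.** We use the following consequence of Cauchy–Schwarz. If $S\ge0$ and $\operatorname{Var}S\le\mathbb ES$, then
$$\mathbb E\frac S{1+S}\ge\frac{(\mathbb ES)^2}{\mathbb E[S(1+S)]}\ge\frac{\mathbb ES}{2+\mathbb ES}.\tag{5}$$

Consider $K_{\rm early}$. Let $m$ be the power of two with $n\le m<2n$. Divide the domain into $m$ cells according to the first $\log_2m$ bits of $x$. In each cell $c$ containing at least two examples, take the first two, $(x,y)$ and $(x',y')$. Let $\kappa_c=2^s$, where $s$ is the length of the common prefix of $x$ and $x'$. Define
$$\zeta_c=\frac{y-y'}{2\sqrt{\lambda_i}}\,\big(\psi(x,y)-\psi(x',y')\big).$$

Condition on all the $x$-coordinates. The $\zeta_c$ are then independent with mean $\mathbf e_i$. Coordinate $i$ of $\zeta_c$ is uniform on $\{0,2\}$, and the coordinates of the first $\kappa_c$ parities vanish. Therefore
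$$\mathbb E\|\zeta_c-\mathbf e_i\|^2\le1+2r_{\kappa_c}/\lambda_i\le3/h_{\kappa_c}.$$

Let $S=\sum_ch_{\kappa_c}/3$. The vector $(1+S)^{-1}\sum_c(h_{\kappa_c}/3)\zeta_c$ lies in the span of the training features. Its mean squared distance from $\mathbf e_i$ is at most
$$\frac1{(1+S)^2}+\frac S{(1+S)^2}=\frac1{1+S}.$$
By (1), $L_i(n)\ge\mathbb E[S/(1+S)]$.

Given the cell counts, the $\kappa_c$ are i.i.d. with a fixed law, and $\Pr[\kappa_c\ge k]\ge\frac12\Pr[\xi\ge k]$. Hence $\mathbb Eh_{\kappa_c}\ge\frac12\mathbb Eh_\xi$. The expected number of cells used is at least
$$m\binom n2m^{-2}(1-1/m)^{n-2}\ge\frac n{8e}.$$
So $\mathbb ES\ge u_i(n)/(48e)$.

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). The contributions of distinct cells to $S$ are therefore nonpositively correlated. They lie in $[0,1]$, so $\operatorname{Var}S\le\mathbb ES$. Now (5) and $96e<261$ finish the proof. ∎

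## C The worst case

### C.1 Proof of Lemma 3

Let $B_t$ be the first $t$ points of an i.i.d. sequence. We construct sets $G_B$ with $G_{gB}=gG_B$, and find a deterministic $t<30k$ with $\Pr[x_{t+1}\notin G_{B_t}]\le1/e$. Transitivity then gives the same bound for every fixed $x$. The remaining points of the sample are not used.

If $r_k=0$, take $G_B=\{\sigma_B=0\}$ and $t=20k$. At most $k$ of the $t+1$ feature vectors lie outside the span of the others, so the probability is at most $k/(t+1)$. From now on assume $r_k>0$, and put $\delta=20r_k$ and $\gamma=k/(e\delta)$.

**Residuals are usually small.** Let $\Sigma=\sum_{a\le t+1}\psi(x_a)\psi(x_a)^*$. By Sherman–Morrison, the event $\sigma_{B_t}^2(x_{t+1})>\delta$ implies $\psi(x_{t+1})^*(\Sigma+\delta)^{-1}\psi(x_{t+1})>1/2$. The $t+1$ quantities of this form are exchangeable, and their sum is
$$\operatorname{Tr}\Sigma(\Sigma+\delta)^{-1}\le k+\sum_{j>k}\Sigma_{jj}/\delta.$$
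Hence, for $t\ge20k$,
$$\Pr[\sigma_{B_t}^2(x_{t+1})>\delta]\le2\Big(\frac k{t+1}+\frac{r_k}\delta\Big)\le\frac15.\tag{6}$$

**The good set.** For measurable $\omega:\mathcal X\to[0,1]$, let $W(\omega)=\gamma\int\omega\,\psi_B\psi_B^*\,d\mu$. Define
$$\Psi(B)=\max_{\omega:\ \|W(\omega)\|<1}\Big\{k\int\omega\,d\mu+\log\det(I-W(\omega))\Big\}\in[0,k].$$
The weights form a weak-* compact set, on which $W$ is continuous in trace norm. The objective tends to $-\infty$ as $\|W\|\to1$, so the maximum is attained. By strict concavity of $\log\det$, the optimal operator $W$ is unique. It is therefore measurable in $B$ and equivariant under the group. Put
$$G_B=\{x:\ \gamma\,\psi_B(x)^*(I-W)^{-1}\psi_B(x)<k\}.$$

The derivative of the objective with respect to $\omega$ is positive on $G_B$, so $\omega=1$ almost everywhere there. Hence $\gamma\int_{G_B}\psi_B\psi_B^*\,d\mu\preceq I$. If $f=\psi^*a$ vanishes on $B$, then $f=\psi_B^*a$, and
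$$\int_{G_B}|f|^2\,d\mu\le\|a\|^2/\gamma\le55\,\frac{r_k}k\,\|f\|_K^2.$$

**The good set is large.** Add a point $x$ to $B$, keeping the same $\omega$. If $\sigma_B(x)=0$, nothing changes, and $x\in G_B$. Otherwise let $w=\psi_B(x)/\sigma_B(x)$. The operator $W$ is replaced by its compression to $w^\perp$. By Cramer's rule, this multiplies $\det(I-W)$ by $w^*(I-W)^{-1}w\ge1$. If $x\notin G_B$ and $\sigma_B^2(x)\le\delta$, the factor is at least $k/(\gamma\delta)=e$.

Thus $\Psi$ never decreases, and it increases by at least $1$ at each such step. There are at most $k$ such steps. So for some $t\in[20k,30k)$, step $t+1$ is of this kind with probability at most $1/10$. Together with (6), this gives $\Pr[x_{t+1}\notin G_{B_t}]\le3/10<1/e$. ∎

### C.2 Proof of Theorem 2(b)

**Upper bound.** Write $v=v_i(n/480)$. Define a random seminorm on $L^2(\mu)$ by
$$\Delta(q)=\lambda_i^{-1/2}\sup\{|\langle q,f\rangle|:\ f|_{\mathcal D}=0,\ \|f\|_K\le1\}.$$
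By (1), $\Delta(\phi_i)^2=1-L_i^{(\mathcal D)}\le1$.

Let $k_0$ be the least power of two with $r_{k_0}\le k_0^2\lambda_i$. Consider the powers of two in $[k_0,n/30]$, if there are any. Write them as $k=k_1/J$ with $J=1,2,4,\dots$, where the largest one satisfies $k_1>n/60$.

For each $J$, take $J$ disjoint batches of size $30k$ from $\mathcal D$, and let $G_J$ be the union of their good sets from Lemma 3. The same data are reused for different $J$. For every $x$, and every $f$ vanishing on $\mathcal D$,
$$\Pr[x\notin G_J]\le e^{-J},\qquad\int_{G_J}|f|^2\,d\mu\le55J\,\frac{r_k}k\,\|f\|_K^2.$$
Partition $\mathcal X$ into the sets $F_J=G_J\setminus\bigcup_{J'<J}G_{J'}$ and a remainder $F$. For every $x$,
$$\Pr[x\in F_J]\le2e^{-J/2},\qquad\Pr[x\in F]\le2e^{-n/(60k_0)}.$$
The second bound also holds when there are no scales, since then $n<30k_0$.

For $k\ge k_0$, the minimum in the definition of $v$ equals $r_k/(k\lambda_i)$. Hence $r_k/(k\lambda_i)\le v\,e^{n/(480k)}\le v\,e^{J/8}$. By Cauchy–Schwarz,
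$$\mathbb E\,\Delta(\phi_i\mathbf 1_{F_J})^2\le55J\,\frac{r_k}{k\lambda_i}\,\mathbb E\|\phi_i\mathbf 1_{F_J}\|^2\le110\,Je^{-3J/8}\,v.$$
The square roots are summable in $J$. Minkowski's inequality now gives
$$1-L_i(n)\le O(v)+2\,\mathbb E\min\big(1,\Delta(\phi_i\mathbf 1_F)^2\big).$$

It remains to show that the last expectation is at most $4v$. Every $f$ in the definition of $\Delta$ satisfies $|f|\le\sigma_{\mathcal D}$. Hence
$$\Delta(\phi_i\mathbf 1_F)^2\le\|\phi_i\mathbf 1_F\|^2\,T_{\mathcal D}/\lambda_i,\qquad\text{where }T_{\mathcal D}=\int\sigma_{\mathcal D}^2\,d\mu.$$

Suppose $k_0=1$. By invariance, $T_{\{x\}}$ does not depend on $x$, so Lemma 1(b) gives $T_{\mathcal D}\le T_{\{x_1\}}\le2r_1$. The expectation is at most $4(r_1/\lambda_i)e^{-n/60}\le4v$.

Suppose $k_0\ge2$. By Lemma 1(d), we can couple $\mathcal D$ with a volume sample $V$ of size $\min(k_0,M)$ so that $\Pr[V\not\subseteq\mathcal D]\le k_0e^{-n/k_0}$. Lemma 1(b) gives $\mathbb ET_V\le2k_0^3\lambda_i$. When $V\subseteq\mathcal D$, we have $T_{\mathcal D}\le T_V$. Using $\min(1,z)\le\sqrt z$ and Cauchy–Schwarz, the expectation is at most
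$$k_0e^{-n/k_0}+\big(4k_0^3e^{-n/(60k_0)}\big)^{1/2}\le3k_0^2e^{-n/(120k_0)}.$$
By the minimality of $k_0$, the term $k=k_0/2$ in the definition of $v$ gives $v\ge(k_0/2)e^{-n/(240k_0)}$. The expectation is therefore at most $\min(1,12v^2)\le4v$.

**Lower bound.** Consider $K_{\rm late}$ and fix $k\ge1$. Let $m_0\ge2$ be the power of two with $(k+1)/2<m_0\le k+1$. Below, $m$ runs over powers of two. Let $O_m$ be the number of occupied cells when the domain is divided according to its first $\log_2m$ bits. Let $Z=m_0-O_{m_0}$ and $p=Z/m_0$.

Take weights $w_a$ on the examples with $\sum_aw_a=1$, and put $\hat w_j=\sum_aw_a\chi_j(x_a)$. For $m\ge m_0$, Parseval's identity and Cauchy–Schwarz give
$$\sum_{j=1}^{m-1}|\hat w_j|^2\ge\frac m{O_m}-1\ge\frac{pm}{2n}.$$
For the last step, use $O_m\le(1-p)m$ when $m\le2n$, and $O_m\le n$ when $m\ge2n$.

Since $\lambda'_j\ge\lambda_{j+1}\ge\sum_{m>j}(\lambda_m-\lambda_{2m})$, it follows that
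$$\sum_{j\ge1}\lambda'_j|\hat w_j|^2\ge\frac p{2n}\sum_{m\ge m_0}m(\lambda_m-\lambda_{2m})\ge\frac p{4n}\sum_{m\ge m_0}m\lambda_m\ge\frac{p\,r_k}{4n}.$$

By (1), $L_i^{(\mathcal D)}$ is the supremum of $\lambda_i/(\lambda_i+\sum_{j\ge1}\lambda'_j|\hat w_j|^2)$ over such weights. Therefore
$$1-L_i^{(\mathcal D)}\ge\frac S{1+S},\qquad\text{where }S=Z\min\Big(1,\frac{r_k}{4nm_0\lambda_i}\Big).$$

The events that distinct cells are empty are negatively correlated, so $\operatorname{Var}S\le\mathbb ES$. We also have $(1-1/m_0)^n\ge4^{-n/m_0}\ge e^{-3n/k}$ and $1/n\ge e^{-n/k}/k$. Hence
$$\mathbb ES=\min\Big(m_0,\frac{r_k}{4n\lambda_i}\Big)\Big(1-\frac1{m_0}\Big)^n\ge\frac14\min\Big(k,\frac{r_k}{k\lambda_i}\Big)e^{-4n/k}.$$
Apply (5) and take the supremum over $k$. ∎

## D Proof of Corollary 2

Comparison with integrals gives $r_k\asymp k^{1-\alpha}$ and $C_n\asymp n^{-\alpha}$. Thus
$$\ell_i(n)\asymp\min\big(1,(n/i)^\alpha\big),\qquad1-\ell_i(n)\asymp\min\big(1,(i/n)^\alpha\big).$$

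**Latest time.** We have $v_i(t)\lesssim\sup_k(i/k)^\alpha e^{-t/k}\lesssim(i/t)^\alpha$. By Theorem 2(b), every kernel satisfies $1-L_i(n)\lesssim1-\ell_i(n)$ and $\tau_i\lesssim i$.

The term $k=n$ gives $v_i(4n)\gtrsim\min(n,(i/n)^\alpha)$. So $v_i(4n)>8$ when $n=\lceil\varepsilon i\rceil$, with $\varepsilon$ a small constant and $i$ large. Hence $\max_K\tau_i\asymp i$.

**Earliest time.** We have
$$u_i(n)\asymp n^2\sum_{k\ge n}\min\big(k^{-2},\,i^{-\alpha}k^{\alpha-3}\big).$$
The two terms in the minimum cross at $k=i^{\alpha/(\alpha-1)}\ge i$. For $n\le i$, summing on each side of the crossing gives
$$u_i(n)\asymp\begin{cases}(n/i)^\alpha,&\alpha<2,\\ (n/i)^2\log2i,&\alpha=2,\\ n^2\,i^{-\alpha/(\alpha-1)},&\alpha>2.\end{cases}$$

By Theorem 2(a), every kernel has either $\tau_i>i$ or $u_i(\tau_i)\ge1/1024$. This proves the three lower bounds on $\min_K\tau_i$. For $\alpha<2$, the same estimate of $u_i$ gives $L_i(n)\lesssim\ell_i(n)$, and the matching upper bound $\tau_i\lesssim i$ was shown above.

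For $\alpha\ge2$, take $n$ to be a sufficiently large constant times the claimed order. For large $i$ we have $2\le n\le i$ and $u_i(n)\ge261$, so $K_{\rm early}$ has $\tau_i\le n$. The finitely many remaining $i$ are covered by $\tau_i\lesssim i$. ∎
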